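# A Grothendieck Inequality of Sharp Order for Robust Sums of Piecewise Linear Functions under Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardestani-Jaafari and Delage (2016) bound the worst case of a sum of convex piecewise linear functions by a semidefinite program. The bound is accurate in their experiments, but it has no general guarantee. We study its integrality gap for terms with at most $K$ pieces and a budgeted uncertainty set whose dimension is at most $\rho$ times its budget. Suppose that every piece is nonnegative in the nominal scenario, or that every term is a maximum of absolute values. Then the worst gap is, up to universal constants,
$$\sqrt K+\sqrt\rho+\sqrt{K\rho/\ln(K\rho)}.$$
Nonnegativity of the terms alone gives no bound in $K$ and $\rho$. Assuming the hardness of Unique Games and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method improves on this order, either for bounding the cost or for finding a robust decision. The lower bounds use Beckner's inequality for imaginary noise. We also compare the semidefinite model with lifted affine decision rules, and apply it to static multi-item inventory problems with bounded ratios of shortage to holding costs.

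*Keywords:* robust optimization; piecewise linear; semidefinite program; integrality gap; Grothendieck inequality; hardness of approximation.

## 1. Introduction

Holding and shortage costs, absolute deviations and maxima of several criteria all lead to the robust problem
$$\underset{x\in\mathcal X}{\text{minimize}}\ \max_{\zeta\in\mathcal Z}\ \sum_{i=1}^N\max_k\{c_{ik}(x)^T\zeta+d_{ik}(x)\}.\tag{1}$$
Here $\mathcal X$ is a polytope, the maps $c_{ik}$ and $d_{ik}$ are affine, and
$$\mathcal Z=\{\zeta\in\mathbb R^m:\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\},\qquad 1\le\Gamma\le m,$$
is the budgeted set of Bertsimas and Sim (2004).

Ardestani-Jaafari and Delage (2016) replace the inner problem by a linear or a semidefinite relaxation. In their experiment with two pieces and $m=32$, the largest integrality gap is 2.80 for the first and 1.22 for the second. They prove exactness for three special structures. This leaves open which features of a problem govern the quality of the semidefinite model, and whether another tractable model could do substantially better.

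The relevant features are the number $K\ge2$ of pieces and an upper bound $\rho\ge1$ on $m/\Gamma$. Define
$$\vartheta(K,\rho)=\sqrt K+\sqrt\rho+\sqrt{\frac{K\rho}{\ln(K\rho)}}.$$
Our contributions are the following.

1. When the intercepts $d_{ik}$ are nonnegative, or the terms are maxima of absolute values, the worst integrality gap of the semidefinite model has order $\vartheta(K,\rho)$. Pieces and budgets thus play symmetric roles, but their effects do not simply multiply. The order remains $\sqrt K$ while $\rho\le\ln K$, and it is $K/\sqrt{\ln K}$ when $\rho=K$.

2. Assuming the hardness of Unique Games and $\mathrm P\ne\mathrm{NP}$, this order is optimal among all polynomial-time methods. This holds even with zero intercepts and a single decision variable.

3. For two pieces, zero intercepts and an integer budget, the worst gap of the linear model has order $\sqrt\Gamma$. That of the semidefinite model is $\sqrt{\min(\Gamma,m/\Gamma)}$, up to the square root of a logarithm. In this worst-case sense, the semidefinite constraints begin to help near $\Gamma=\sqrt m$.

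Section 2 reviews prior work and §3 fixes notation. We prove the guarantee in §4 and discuss its tightness in §5. Section 6 treats an inventory problem and §7 concludes. The two main lower bounds are proved in the appendix.

## 2. Background and Prior Work

Gorissen and den Hertog (2013) survey exact and approximate methods for (1). Ardestani-Jaafari and Delage (2016) show that their linear relaxation amounts to affine decision rules in the positive and negative parts of $\zeta$. El Housni and Goyal (2021) obtain a tight guarantee for affine rules under budgeted uncertainty. Their result concerns covering problems and does not apply to the signed coefficients in (1).

For sums of absolute values of linear forms over a box, the inner problem is the one approximated by Alon and Naor (2006) through the inequality of Grothendieck (1953). Raghavendra and Steurer (2009) prove matching Unique Games hardness for that problem.

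The results closest to ours concern bilinear forms in which variables on the two sides choose among $K$ and $K'$ outcomes.

- Dukaric (2010) bounds the gap of a semidefinite relaxation by $O(\sqrt{KK'})$. Junge and Palazuelos (2011) study such relaxations and show that, for $K=K'$, this order is correct up to logarithms.
- When one side is binary, Palazuelos and Yin (2015) place the largest ratio of quantum to classical value between orders $\sqrt K/\ln^2K$ and $\sqrt K$.
- For nonnegative coefficients and $K=K'$, Kindler et al. (2016) obtain the ratio $O(K/\ln K)$ by Gaussian threshold rounding. This is optimal under Unique Games hardness.

In our problem, $\rho$ plays the role of $K'$. An upper bound $O(\sqrt{K\rho})$ follows directly from Grothendieck's inequality, in the spirit of Dukaric's result. What we add is the exact order, with an improved upper bound and matching lower bounds for every $K$ and $\rho$.

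The upper bound combines Gaussian thresholds, as in Kindler et al., with the truncation used in classical proofs of Grothendieck's inequality. The lower bounds use operators that act on each Fourier degree by a scalar, following Davie (1984) and Reeds (1991). The new ingredient is to take these scalars from the complex hypercontractive inequality of Beckner (1975). The hardness reduction follows the pattern of Khot et al. (2007).

## 3. Notation

For fixed $x$ we drop $x$ from the notation and write
$$H(\zeta)=\sum_i\max_k\{c_{ik}^T\zeta+d_{ik}\},\qquad \mathrm{OPT}=\max_{\zeta\in\mathcal Z}H(\zeta).$$
An instance has *type* $(K,\rho)$ if each term has at most $K$ pieces and $m\le\rho\Gamma$. It is *homogeneous* if all $d_{ik}$ vanish.

We write $c_{ikj}$ for the $j$th entry of $c_{ik}$, $\mathbf 1$ for the all-ones vector and $|v|$ for the Euclidean norm. The norm with unit ball $\mathcal Z$ is $\|y\|_{\mathcal Z}=\max(\|y\|_\infty,\|y\|_1/\Gamma)$. The symbols $C$ and $c_0$ denote positive universal constants that may change from line to line.

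## 4. A Guarantee for the Semidefinite Programming Approximation

### 4.1. The Relaxation

On the budgeted set, the fractional relaxation of problem (7) of Ardestani-Jaafari and Delage (2016) is
$$\begin{aligned}
\text{maximize}\quad&\sum_{i,k}\big\{c_{ik}^T(\Delta^+_{ik}-\Delta^-_{ik})+d_{ik}z_{ik}\big\}&&\text{(2a)}\\
\text{subject to}\quad&\textstyle\sum_kz_{ik}=1,\quad\sum_k\Delta_{ik}^\pm=\zeta^\pm\quad\forall i,&&\text{(2b)}\\
&\Delta^\pm_{ik}\ge0,\quad\Delta^+_{ik}+\Delta^-_{ik}\le z_{ik}\mathbf1,\quad\mathbf1^T(\Delta^+_{ik}+\Delta^-_{ik})=\Gamma z_{ik}\quad\forall i,k,&&\text{(2c)}\\
&\textstyle\sum_{k:z_{ik}>0}\Delta^\pm_{ik}(\Delta^\pm_{ik})^T/z_{ik}\preceq\Lambda^\pm\quad\forall i,&&\text{(2d)}\\
&\Lambda^\pm\ge0\text{ entrywise},\quad\Lambda^\pm_{jj}\le\zeta^\pm_j\quad\forall j.&&\text{(2e)}
\end{aligned}$$
We have only removed redundancies. The original constraints on $\zeta^\pm$ follow by summing (2c) over $k$. In each original matrix inequality, the last row is the sum of the rows indexed by pieces. Deleting that row and column and taking a Schur complement gives (2d).

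Let $\mathrm{SDP}$ be the value of (2), and let $\mathrm{LP}$ be the value of (2a)–(2c). Then $\mathrm{OPT}\le\mathrm{SDP}\le\mathrm{LP}$. The *integrality gap* of a relaxation on a class of instances is the supremum of its value divided by $\mathrm{OPT}$, over instances with $\mathrm{OPT}>0$. The model SDP-RC minimizes $\mathrm{SDP}(x)$ over $\mathcal X$.

### 4.2. A Grothendieck Inequality with Pieces and Budgets

**Proposition 1.** *Let $m\le\rho\Gamma$, let $k$ take at most $K$ values, and put*
$$\Phi(y)=\sum_i\max_k|c_{ik}^Ty|,\qquad M=\max_{y\in\mathcal Z}\Phi(y).$$
*Let $u_{ik}$ and $v_j$ be vectors in a Euclidean space. Suppose that, for each $i$, the $u_{ik}$ are pairwise orthogonal with $\sum_k|u_{ik}|^2\le1$. Suppose also that $|v_j|\le1$ and $\sum_j|v_j|^2\le\Gamma$. Then*
$$\Sigma:=\sum_{i,k,j}c_{ikj}\langle u_{ik},v_j\rangle\le C\,\vartheta(K,\rho)\,M.$$

**Proof of Proposition 1.** We have $\Phi(y)\le M\|y\|_{\mathcal Z}$. By Cauchy–Schwarz, $\sum_k|u_{ik}|\le\sqrt K$ and $\sum_j|v_j|\le\Gamma\sqrt\rho$.

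*A crude bound.* Let $a_{ik}$ and $b_j$ be random variables with $\sum_k\mathbb Ea_{ik}^2\le a^2$ for all $i$ and $\|b_j\|_{L_2}\le b|v_j|$ for all $j$. We claim that
$$\mathbb E\sum_{i,k,j}c_{ikj}a_{ik}b_j\le2ab\sqrt{K\rho}\,M.\tag{3}$$
Grothendieck's inequality states that the maximum of a real bilinear form over unit vectors of a Hilbert space is at most $K_G$ times its maximum over signs, and $K_G<2$ (see Alon and Naor 2006). Apply it to the matrix with entries $c_{ikj}\|a_{ik}\|_{L_2}\|b_j\|_{L_2}$. The left side of (3) is then at most $2\sum_{i,k}s_{ik}c_{ik}^Ty$ for some numbers with $|s_{ik}|=\|a_{ik}\|_{L_2}$ and $|y_j|=\|b_j\|_{L_2}$. Since $\sum_k|s_{ik}|\le a\sqrt K$ and $\|y\|_{\mathcal Z}\le b\sqrt\rho$, the claim follows.

*Thresholds.* Let $\varphi$ be the standard normal density, and set
$$L=\max(K,\rho),\qquad t=\sqrt{\tfrac12\ln L},\qquad B=\frac1{2\varphi(t)}=\sqrt{\pi/2}\,L^{1/4}.$$
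For a standard Gaussian vector $\mathbf g$, define
$$X(w)=\langle\mathbf g,w\rangle,\qquad Y(w)=B|w|\operatorname{sign}(X(w))\,1_{\{|X(w)|>t|w|\}}.$$
A standard normal variable $G$ satisfies $\mathbb E[|G|1_{\{|G|>t\}}]=2\varphi(t)$, and hence $\mathbb P(|G|>t)\le2\varphi(t)/t$. Decomposing $w'$ along $w$ and its orthogonal complement gives the first of the following relations, and the other two are immediate:
$$\mathbb E[Y(w)X(w')]=\langle w,w'\rangle,\qquad|Y(w)|\le B|w|,\qquad\mathbb E|Y(w)|\le|w|/t.\tag{4}$$
Note also that $B+\sqrt L/t\le C\sqrt{L/\ln L}$. We threshold only the side with the larger parameter. The other side stays linear, so that (4) reproduces the inner products exactly.

*Case $K\ge\rho$.* Put $\mathbf X=(X(v_j))_j$, $A_i=\sum_k|Y(u_{ik})|$ and $W_i=\max_k|c_{ik}^T\mathbf X|$. By (4),
$$\Sigma\le\sum_i\mathbb E[A_iW_i]\le\sum_i\Big(\mathbb EA_i\,\mathbb EW_i+\sqrt{\operatorname{Var}A_i\operatorname{Var}W_i}\Big).$$
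We have $\mathbb EA_i\le\sqrt K/t$. Orthogonality makes the summands of $A_i$ independent, so $\operatorname{Var}A_i\le B^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}W_i\le\max_k\operatorname{Var}(c_{ik}^T\mathbf X)\le\tfrac\pi2(\mathbb EW_i)^2.$$
Hence $\Sigma\le C\sqrt{L/\ln L}\;\mathbb E\Phi(\mathbf X)$.

Let $\tau=4\sqrt{\ln L}$. Write $\mathbf X=\mathbf X'+\mathbf X''$, where $\mathbf X''$ keeps the entries that exceed $\tau$ in absolute value. Then $\mathbb E\Phi(\mathbf X')\le(\tau+\sqrt\rho)M$.

Each entry exceeds $\tau$ in absolute value with probability at most $L^{-8}$. By Cauchy–Schwarz, $\|X_j''\|_{L_2}\le3^{1/4}L^{-2}|v_j|$. Moreover, $\Phi(\mathbf X'')=\sum_{i,k}a_{ik}c_{ik}^T\mathbf X''$, where each $(a_{ik})_k$ is a random signed coordinate vector. Thus (3), with $a=1$, gives $\mathbb E\Phi(\mathbf X'')\le CM$.

*Case $\rho>K$.* Put $\mathbf Y=(Y(v_j))_j$ and $A_i=\sum_k|X(u_{ik})|$. By (4),
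$$\Sigma=\mathbb E\sum_{i,k}X(u_{ik})\,c_{ik}^T\mathbf Y,\qquad\mathbb E\|\mathbf Y\|_{\mathcal Z}\le B+\sqrt\rho/t.$$
The variable $A_i$ has mean at most $\sqrt K$. By orthogonality it is a 1-Lipschitz function of $\mathbf g$. With $\tau=\sqrt K+4\sqrt{\ln L}$, Gaussian concentration gives $\mathbb P(A_i>\tau)\le L^{-8}$.

Split the $i$th summand of $\Sigma$ according to whether $A_i\le\tau$. The parts with $A_i\le\tau$ contribute at most
$$\tau\,\mathbb E\Phi(\mathbf Y)\le C\tau\sqrt{L/\ln L}\,M.$$
The other parts contribute at most $CM$. This follows from (3) with $a_{ik}=X(u_{ik})1_{\{A_i>\tau\}}$, $a=3^{1/4}L^{-2}$ and $b=B$.

In both cases,
$$\Sigma\le C\sqrt{L/\ln L}\,\big(\sqrt{\ln L}+\sqrt{\min(K,\rho)}\big)M.$$
The result follows because $\ln L\ge\frac12\ln(K\rho)$. □

### 4.3. Bounding the Integrality Gap

**Definition 1.** For $\kappa\ge0$, an instance is *$\kappa$-balanced* if $H(0)\ge0$ and $\sum_i\min_kd_{ik}\ge-\kappa H(0)$.

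Instances with nonnegative intercepts are 0-balanced. Instances whose terms are maxima of absolute values of affine functions are 1-balanced.

**Proposition 2.** *Every instance of type $(K,\rho)$ satisfies*
$$\mathrm{SDP}\le H(0)+C\,\vartheta(K,\rho)\Big(\mathrm{OPT}-\sum_i\min_kd_{ik}\Big).$$
*In particular, a $\kappa$-balanced instance satisfies $\mathrm{SDP}\le C(1+\kappa)\,\vartheta(K,\rho)\,\mathrm{OPT}$.*

**Proof of Proposition 2.** Let $H_0$, $\mathrm{OPT}_0$ and $\mathrm{SDP}_0$ refer to the instance with its intercepts deleted. Then
$$\mathrm{SDP}\le H(0)+\mathrm{SDP}_0,\qquad\mathrm{OPT}_0\le\mathrm{OPT}-\sum_i\min_kd_{ik}.\tag{5}$$
It therefore suffices to show that $\mathrm{SDP}_0\le C\vartheta\,\mathrm{OPT}_0$.

Put $\tilde c_{ik}=c_{ik}-c_{i1}$. At a feasible point of (2), the homogeneous objective equals
$$\sum_ic_{i1}^T(\zeta^+-\zeta^-)+\sum_{i,k}\tilde c_{ik}^T\Delta^+_{ik}-\sum_{i,k}\tilde c_{ik}^T\Delta^-_{ik}.$$
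The first sum is at most $\mathrm{OPT}_0$, because $\zeta^+-\zeta^-\in\mathcal Z$. For every $\zeta\in\mathcal Z$ we also have
$$\sum_i\max_k|\tilde c_{ik}^T\zeta|\le H_0(\zeta)+H_0(-\zeta)\le2\,\mathrm{OPT}_0.$$

Fix vectors $v_j\in\mathbb R^{m+K}$ with Gram matrix $\Lambda^+$. For each $i$, consider the symmetric matrix with diagonal blocks $\operatorname{diag}(z_{ik})_k$ and $\Lambda^+$, and with off-diagonal entries $(\Delta^+_{ik})_j$. By (2d) it is a Gram matrix in $\mathbb R^{m+K}$. After an orthogonal transformation, its last $m$ vectors are the $v_j$. Its other vectors $u_{ik}$ are pairwise orthogonal, with $|u_{ik}|^2=z_{ik}$ and $\langle u_{ik},v_j\rangle=(\Delta^+_{ik})_j$.

Since $|v_j|^2\le\zeta_j^+$, Proposition 1 bounds the second sum by $C\vartheta\,\mathrm{OPT}_0$. The third is bounded in the same way, using $\Lambda^-$ and $-\tilde c$. The last assertion follows from $H(0)\le\mathrm{OPT}$. □

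**Corollary 1.** *Suppose that the inner problem of (1) has type $(K,\rho)$ and is $\kappa$-balanced at some optimal decision $x^*$. Then every optimal solution $\hat x$ of SDP-RC has worst-case cost at most $C(1+\kappa)\vartheta(K,\rho)$ times the optimum.*

Indeed, $\mathrm{OPT}(\hat x)\le\mathrm{SDP}(\hat x)\le\mathrm{SDP}(x^*)$, as in Proposition 2 of Ardestani-Jaafari and Delage (2016).

**Remark 1.** Balance cannot be replaced by nonnegativity of the terms. Take $\Gamma=m$ and one term $\max(c^T\zeta-m+1,\,0)$ for each $c\in\{\pm1\}^m$. Then $\mathrm{OPT}=1$. For the term indexed by $c$, set
$$z_1=\frac1{m+1},\quad z_2=\frac m{m+1},\quad\Delta_1^\pm=\frac{z_1}2(\mathbf1\pm c),\quad\Delta_2^\pm=\frac{z_2}2(\mathbf1\mp c/m).$$
The left side of (2d) is $(\mathbf{11}^T+cc^T/m)/4$. So $\zeta^\pm=\mathbf1/2$ and $\Lambda^\pm=(\mathbf{11}^T+I)/4$ complete a feasible point. Hence $\mathrm{SDP}\ge2^m/(m+1)$, although $K=2$ and $\rho=1$.

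## 5. Tightness of the Guarantee

### 5.1. Matching Integrality Gaps

The gap examples in this section share one family of feasible points.

**Lemma 1.** *Let $H(\zeta)=\sum_i\max_{k\le q}|c_{ik}^T\zeta|$, written with $2q$ pieces per term, and let $r=m/\Gamma$. For any $a_{ik}\in[-1,1]^m$,*
$$\mathrm{LP}\ge\frac1{qr}\sum_{i,k}c_{ik}^Ta_{ik}.$$
*The same bound holds for $\mathrm{SDP}$ if some matrix $G$ satisfies $\frac1q\sum_ka_{ik}a_{ik}^T\preceq G$ for all $i$ and $G_{jj}\le r/2$ for all $j$.*

**Proof of Lemma 1.** Set $\zeta^\pm=\mathbf1/(2r)$. To the piece $s\,c_{ik}^T\zeta$, where $s=\pm1$, assign
$$z=\frac1{2q},\qquad\Delta^\pm=\frac{\mathbf1\pm sa_{ik}}{4qr}.$$
This satisfies (2b)–(2c) and has the stated value. The left side of (2d) is $(\mathbf{11}^T+\frac1q\sum_ka_{ik}a_{ik}^T)/(4r^2)$, which is dominated by
$$\Lambda^\pm=\frac{(1+r/2)\mathbf{11}^T+G}{4r^2}.$$
Since $G\succeq0$, all its entries lie in $[-r/2,r/2]$. Thus $\Lambda^\pm\ge0$ and $\Lambda^\pm_{jj}\le(1+r)/(4r^2)\le1/(2r)$. □

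**Proposition 3.** *For every integer $K\ge2$ and every $\rho\ge1$, there is a homogeneous instance of type $(K,\rho)$, whose terms are maxima of absolute values, with*
$$\mathrm{SDP}\ge c_0\,\vartheta(K,\rho)\,\mathrm{OPT}>0.$$

The proof is in §A.2. The dimension of the instance is allowed to depend on $K$ and $\rho$. Together, Propositions 2 and 3 establish the first contribution.

### 5.2. Optimality among Polynomial-Time Methods

A *unique game* consists of a biregular bipartite graph $(U,V,E)$ and a permutation $\pi_{uv}$ of $\{1,\dots,n\}$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The value of the game is the largest fraction of edges that a labeling satisfies. We use the following statement.

> **(UG)** For every $\delta>0$ there are an $n$ and a polynomial-time reduction from SAT to unique games with $n$ labels. Satisfiable formulas give value at least $1-\delta$, and unsatisfiable formulas give value at most $\delta$.

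This is the standard biregular form of the conjecture of Khot (2002); see Khot and Regev (2008). A proof of the conjecture has been released in the preprint OpenAI (2026). We keep (UG) as an explicit hypothesis.

**Proposition 4.** *Assume (UG) and $\mathrm P\ne\mathrm{NP}$, and fix $K\ge2$ and $\rho\ge1$. No polynomial-time algorithm performs either of the following tasks.*

1. *Given a homogeneous instance of type $(K,\rho)$, return a number that is at least $\mathrm{OPT}$ and at most $c_0\vartheta(K,\rho)\,\mathrm{OPT}$.*
2. *Given problem (1) with $\mathcal X=[0,1]$ and homogeneous inner problems of type $(K,\rho)$, return a decision whose worst-case cost is at most $c_0\vartheta(K,\rho)$ times the optimum.*

The proof is in §A.3–A.4. The statement has content once $c_0\vartheta\ge1$. Under its hypotheses, neither additional cuts nor higher levels of a semidefinite hierarchy can improve the order of the guarantee, as long as the resulting model can be built and solved in polynomial time.

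### 5.3. Relation to the Linear Programming Model

**Proposition 5.** *Fix integers $1\le\Gamma\le m$ and put $\rho=m/\Gamma$. On homogeneous instances with at most two pieces per term, the integrality gap of the linear relaxation lies between $c_0\sqrt\Gamma$ and $C\sqrt\Gamma$. That of the semidefinite relaxation lies between*
$$c_0\sqrt{\min(\Gamma,\rho)/\ln(2\rho)}\qquad\text{and}\qquad C\sqrt{\min(\Gamma,\rho)}.$$

**Proof of Proposition 5.** Write the terms as $b_i^T\zeta+|e_i^T\zeta|$. The objective (2a) is at most
$$\sum_ib_i^T(\zeta^+-\zeta^-)+\sum_{i,j}|e_{ij}|(\zeta_j^++\zeta_j^-)\le\mathrm{OPT}+\sum_i\sum_{j\in J}|e_{ij}|,$$
where $J$ indexes the $\Gamma$ largest values of $\sum_i|e_{ij}|$. Let $\zeta$ have independent random signs on $J$ and zeros elsewhere. Khintchine's inequality gives
$$\mathrm{OPT}\ge\mathbb EH(\zeta)\ge c_0\Gamma^{-1/2}\sum_i\sum_{j\in J}|e_{ij}|.$$
Together with Proposition 2, this proves both upper bounds.

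For the linear lower bound, take the rows $c_i$ of a Hadamard matrix of order $n\in(\Gamma/2,\Gamma]$, padded with zeros. Apply Lemma 1 on the first $\Gamma$ coordinates with $q=r=1$ and $a_i=c_i$, and set the remaining coordinates to zero. This gives $\mathrm{LP}\ge n^2$, whereas $\mathrm{OPT}\le n^{3/2}$.

For the semidefinite lower bound we may assume $\rho\ge2$. Take $N=\lfloor\min(\Gamma,\rho/2)\rfloor$ independent uniform vectors $c_i\in\{\pm1\}^m$. Lemma 1 with $q=1$, $a_i=c_i$ and $G=\sum_ic_ic_i^T$ gives $\mathrm{SDP}\ge N\Gamma$. The value $\mathrm{OPT}$ is a maximum of $2^{N+\Gamma}\binom m\Gamma\le(4e\rho)^\Gamma$ sums, each of $N\Gamma$ independent signs. Its expectation is therefore at most $\Gamma\sqrt{2N\ln(4e\rho)}$. □

## 6. Robust Multi-Item Inventory Problem with Demand Factors

Suppose that item $a$ has demand $\bar w_{at}+\hat w_{at}^T\zeta$ in period $t$. The loadings $\hat w_{at}\in\mathbb R^m$ may have either sign, so a factor can move demand between items or periods. Nonnegative orders $u_{at}$ are chosen in advance from a polytope, at a nonnegative linear cost. The stock level is
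$$I_{at}=I_{a0}+\sum_{s\le t}(u_{as}-\bar w_{as}-\hat w_{as}^T\zeta),$$
and it incurs the cost $\max(h_{at}I_{at},-p_{at}I_{at})$, where $h_{at},p_{at}>0$.

**Corollary 2.** *Let $\Gamma$ be an integer, and suppose that $1/\kappa\le p_{at}/h_{at}\le\kappa$ for all $a$ and $t$. Then the plan returned by SDP-RC has worst-case cost at most $C\kappa\sqrt{\min(\Gamma,m/\Gamma)}$ times the optimum.*

**Proof of Corollary 2.** In each stock term, the larger intercept is nonnegative and the smaller is at least $-\kappa$ times the larger. The ordering cost is a term with one nonnegative piece. Every inner problem is therefore $\kappa$-balanced. Combine (5) with Proposition 5 and argue as for Corollary 1. □

If $\kappa$ is fixed and the budget is a fixed fraction of $m$, this factor is constant for any number of items, periods and factors.

**Remark 2.** Take one period, free orders, no initial stock and $h=p=1$. By symmetry and convexity it is optimal to order the nominal demand, and the optimal cost is $\max_{\mathcal Z}\sum_a|\hat w_a^T\zeta|$. This is the form of the hard instances for $K=2$ in §A.4. Under the hypotheses of Proposition 4, the optimal cost thus cannot be approximated within $c_0\sqrt\rho$ on instances with $m\le\rho\Gamma$. Our lower bounds need general loadings. They do not apply to the single-item model in §6 of Ardestani-Jaafari and Delage (2016).

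## 7. Conclusion

For nonnegative intercepts or maxima of absolute values, the worst integrality gap of the semidefinite model on budgeted sets has order $\vartheta(K,\rho)$. Under (UG) and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method achieves a better order. We have not optimized the constants, so the results describe how the gap scales and do not predict its value on small instances. The best constants, and the sharp dependence on $\kappa$, remain to be determined.

## Appendix. Proofs of Propositions 3 and 4

Section A.1 constructs an operator that is small on bounded functions of small mean absolute value, yet has a large linear part. Section A.2 turns it into a gap instance, and §A.3–A.4 turn it into a reduction.

### A.1. A Fourier Multiplier

On a finite probability space, let $\mathcal B_s$ be the set of real functions with $|f|\le1$ and $\mathbb E|f|\le1/s$. Linear programming duality gives
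$$\|P\|_{(s)}:=\max_{f\in\mathcal B_s}\mathbb E[fP]=\min_{\lambda\ge0}\big\{\lambda/s+\mathbb E(|P|-\lambda)^+\big\}.\tag{6}$$
On the uniform cube $\{\pm1\}^n$, put $\chi_S(\omega)=\prod_{l\in S}\omega_l$ and $\hat f(S)=\mathbb E[f\chi_S]$. For complex $z$, put $T_zf=\sum_Sz^{|S|}\hat f(S)\chi_S$. Beckner (1975) proves that, for $1<p\le2$ and every $n$,
$$\|T_{\mathrm i\sqrt{p-1}}\,f\|_{L_{p/(p-1)}}\le\|f\|_{L_p},\qquad\mathrm i=\sqrt{-1}.\tag{7}$$

**Lemma 2.** *For integers $q,r\ge1$, let $\eta=1/2$ if $\min(q,r)=1$, and let $\eta=(4+\ln(qr))^{-1/2}$ otherwise. There are $D\ge1$ and $\alpha_0,\dots,\alpha_D\in[-1,1]$, with $\alpha_1=\eta$, such that*
$$\Big|\sum_{|S|\le D}\alpha_{|S|}\hat f(S)\hat g(S)\Big|\le\frac4{qr}$$
*for every $n$ and all $f\in\mathcal B_r$ and $g\in\mathcal B_q$ on $\{\pm1\}^n$.*

**Proof of Lemma 2.** We first bound the sum over all $S$.

If $\min(q,r)=1$, take $\alpha_\ell=2^{-\ell}$. The operator $T_{1/2}$ is self-adjoint and contracts $L_\infty$. The sum is therefore at most $\min(\mathbb E|f|,\mathbb E|g|)\le1/(qr)$ in absolute value.

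Otherwise take $\alpha_\ell=\operatorname{Im}((\mathrm i\eta)^\ell)$ and $p=1+\eta^2$. The sum equals $\operatorname{Im}\mathbb E[g\,T_{\mathrm i\eta}f]$. By Hölder's inequality and (7), its absolute value is at most
$$\|f\|_{L_p}\|g\|_{L_p}\le(qr)^{-1/p}\le\frac e{qr},$$
where we used $1-1/p\le\eta^2\le1/\ln(qr)$.

In both cases $|\alpha_\ell|\le2^{-\ell}$. By Parseval's identity, the sets with $|S|>D$ contribute at most $2^{-D}$. Choose $D\ge1$ with $2^{-D}\le1/(qr)$. □

With real noise, the analogue of (7) allows only the parameter $p-1$. The larger parameter $\sqrt{p-1}$ is what produces the sharp power of the logarithm.

Given $K$ and $\rho$, we fix from now on the pair $(q,r)$ that maximizes $\eta\sqrt{qr}$ among
$$(\lfloor K/2\rfloor,1),\qquad(1,\lfloor\rho\rfloor),\qquad(\lfloor K/2\rfloor,\lfloor\rho\rfloor).$$
These pairs account for the three summands of $\vartheta$, so
$$2q\le K,\qquad r\le\rho,\qquad\eta\sqrt{qr}\ge c_0\,\vartheta(K,\rho).\tag{8}$$

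### A.2. Proof of Proposition 3

Let $n\to\infty$ with $q$, $r$ and $D$ fixed. Put $\Psi(\omega)=(\chi_S(\omega))_{|S|\le D}\in\mathbb R^R$, so that $n\le R\le(n+1)^D$ and $|\Psi(\omega)|=\sqrt R$. Let $A=\operatorname{diag}(\alpha_{|S|})$.

Take $N=\Gamma=R^3$ and $m=rR^3$. Draw independent uniform points $\omega_j$ and $y_{ik}$ of the cube, for $j\le m$, $i\le N$ and $k\le q$. Define
$$c_{ikj}=\frac{\Psi(y_{ik})^TA\Psi(\omega_j)}{Nm},\qquad H(\zeta)=\sum_i\max_k|c_{ik}^T\zeta|.$$
Each estimate below holds with probability tending to one.

*The true value.* The convex set $\mathcal K_s=\{\mathbb E[f\Psi]:f\in\mathcal B_s\}$ lies in the unit ball, by Bessel's inequality. Its support function is $\theta\mapsto\|\theta^T\Psi\|_{(s)}$. Define the empirical versions
$$\hat{\mathcal K}_r=\Big\{\frac1m\sum_j\zeta_j\Psi(\omega_j):\zeta\in\mathcal Z\Big\},$$
$$\hat{\mathcal K}_q=\Big\{\frac1{Nq}\sum_{i,k}s_{ik}\Psi(y_{ik}):|s_{ik}|\le1,\ \sum_{i,k}|s_{ik}|\le N\Big\}.$$
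Their support functions are given by (6) with sample averages. Selecting one signed piece in each term shows that
$$\mathrm{OPT}\le q\max\{b^TAa:a\in\hat{\mathcal K}_r,\ b\in\hat{\mathcal K}_q\}.$$

Let $\epsilon=1/(15qr)$. For a unit vector $\theta$, use the population minimizer $\lambda$ of (6) in the sample formula. The variable $(|\theta^T\Psi|-\lambda)^+$ lies in $[0,\sqrt R]$, and each sample has at least $R^3$ points. By Hoeffding's inequality, the empirical support function exceeds the population one by more than $\epsilon$ with probability at most $\exp(-2\epsilon^2R^2)$.

The unit sphere has an $(\epsilon/\sqrt R)$-net with at most $(3\sqrt R/\epsilon)^R$ points, and all these support functions are $\sqrt R$-Lipschitz. By a union bound, each empirical set lies within distance $3\epsilon$ of its population counterpart. Lemma 2 now gives
$$\mathrm{OPT}\le q\Big(\frac4{qr}+6\epsilon+9\epsilon^2\Big)\le\frac5r.$$

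*The relaxation.* The number of sample points is polynomial in $n$. By Hoeffding's inequality, any two of them have inner product at most $n/(qr)$ in absolute value. Hence
$$a_{ikj}=\frac{\sqrt{qr}}2\cdot\frac{\langle y_{ik},\omega_j\rangle}n\in[-1,1].$$
For each $i$, the Gram matrix of the $q$ vectors $y_{ik}/\sqrt n$ has norm at most 2, so $\sum_ky_{ik}y_{ik}^T/n\preceq2I$. It follows that
$$\frac1q\sum_ka_{ik}a_{ik}^T\preceq G,\qquad G_{jj'}=\frac r2\cdot\frac{\langle\omega_j,\omega_{j'}\rangle}n.$$
Lemma 1 gives $\mathrm{SDP}\ge\sqrt{qr}\,W/(2r)$, where $W$ is the average over $(i,k,j)$ of
$$\Psi(y_{ik})^TA\Psi(\omega_j)\,\langle y_{ik},\omega_j\rangle/n.$$
By orthogonality of the characters, each of these variables has mean $\alpha_1=\eta$. Each is bounded by $R$, and two of them are independent unless they share a sample point. Thus
$$\operatorname{Var}W\le R^2\Big(\frac1m+\frac1{Nq}\Big)\le\frac2R,$$
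and $W\ge\eta/2$ with probability tending to one.

Some realization therefore satisfies $\mathrm{SDP}\ge\eta\sqrt{qr}/(4r)$ and $\mathrm{OPT}\le5/r$. Its coefficients are not all zero, so $\mathrm{OPT}>0$. Now apply (8). □

### A.3. Functions with Small Influences

Let $\Omega_s$ be a uniform probability space with $2s$ points. Let $\xi:\Omega_s\to\mathbb R$ take each of the values $\pm\sqrt s$ once and vanish elsewhere. On $\Omega_s^n$, the products $\xi_S(\omega)=\prod_{l\in S}\xi(\omega_l)$ are orthonormal. For $s=1$ this is the cube with its characters. Define
$$\hat f(S)=\mathbb E[f\xi_S],\qquad\operatorname{Inf}_l(f)=\sum_{S\ni l,\ |S|\le D}\hat f(S)^2.$$
If $|f|\le1$, each influence is at most 1 and their sum is at most $D$.

We use the invariance principle of Mossel et al. (2010) in the following form. For fixed $s$ and $D$ there is a function $\varepsilon(\tau)$, independent of $n$ and tending to zero with $\tau$, with this property. Let $P=\sum_{|S|\le D}p_S\xi_S$ have $\sum p_S^2\le1$ and all influences at most $\tau$, and let $\phi$ be 1-Lipschitz. Then the expectations of $\phi(P)$ on $\Omega_s^n$ and on the cube differ by at most $\varepsilon(\tau)$. This follows from their theorem by smoothing $\phi$ and comparing both spaces with Gaussian space. By (6), the two values of $\|P\|_{(s)}$ also differ by at most $\varepsilon(\tau)$.

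For $f:\Omega_r^n\to\mathbb R$, define on $\Omega_q^n$ the polynomial
$$P_f=\sum_{|S|\le D}\alpha_{|S|}\hat f(S)\xi_S.$$

**Lemma 3.** *There is $\tau>0$, depending only on $q$ and $r$, such that $\|P_f\|_{(q)}\le5/(qr)$ whenever $f\in\mathcal B_r$ has all influences at most $\tau$.*

**Proof of Lemma 3.** Take one function $\varepsilon$ that serves for both $s=q$ and $s=r$. By invariance, there is $g\in\mathcal B_q$ on the cube with
$$\|P_f\|_{(q)}\le\sum_{|S|\le D}\alpha_{|S|}\hat f(S)\hat g(S)+\varepsilon(\tau).$$
The set $J=\{l:\operatorname{Inf}_l(g)>\sqrt\tau\}$ has at most $D/\sqrt\tau$ elements. Averaging $g$ over the coordinates in $J$ gives $g'\in\mathcal B_q$ with all influences at most $\sqrt\tau$. This deletes exactly the coefficients with $S\cap J\ne\emptyset$. By Cauchy–Schwarz, the sum changes by at most
$$\Big(\sum_{l\in J}\operatorname{Inf}_l(f)\Big)^{1/2}\le\sqrt D\,\tau^{1/4}.$$

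The new sum equals $\mathbb E[fQ]$ on $\Omega_r^n$, where $Q=\sum_{|S|\le D}\alpha_{|S|}\hat g'(S)\xi_S$. It is therefore at most $\|Q\|_{(r)}$. Invariance and Lemma 2 bound this norm by $4/(qr)+\varepsilon(\sqrt\tau)$. For small $\tau$, the three errors total at most $1/(qr)$. □

### A.4. Proof of Proposition 4

Take $\tau$ from Lemma 3 and apply (UG) with $\delta=\min\{1/5,\ \tau^2/(4Dqr)\}$.

*The instance.* Introduce one uncertain parameter $f_v(\omega)$ for each $v\in V$ and $\omega\in\Omega_r^n$, and set $\Gamma=m/r$. Membership in $\mathcal Z$ then means that $|f_v|\le1$ for all $v$ and $\mathbb E_v\mathbb E|f_v|\le1/r$. For $u\in U$, average over the neighbors of $u$ to define
$$f_u(\omega)=\mathbb E_{v\sim u}f_v(\omega\circ\pi_{uv}^{-1}),\qquad\text{so that}\qquad\hat f_u(S)=\mathbb E_{v\sim u}\hat f_v(\pi_{uv}(S)).$$
With $y^1,\dots,y^q$ independent and uniform in $\Omega_q^n$, let
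$$H=\mathbb E_u\,\mathbb E_{y^1,\dots,y^q}\max_{k\le q}|P_{f_u}(y^k)|.$$
This is a homogeneous instance of type $(K,\rho)$. It has polynomial size because $q$, $r$ and $n$ are constants.

*Satisfiable formulas.* Let $\sigma$ satisfy at least a fraction $1-\delta$ of the edges. The choice $f_v(\omega)=\xi(\omega_{\sigma(v)})/\sqrt r$ belongs to $\mathcal Z$. Let $p_u(l)$ be the fraction of neighbors $v$ of $u$ with $\pi_{uv}(l)=\sigma(v)$. Then
$$P_{f_u}(y)=\frac\eta{\sqrt r}\sum_lp_u(l)\xi(y_l).$$
Condition on coordinate $\sigma(u)$ of each $y^k$ and apply Jensen's inequality. Since $\xi\ne0$ with probability $1/q$ on $\Omega_q$, we obtain
$$H\ge\eta\sqrt{q/r}\,\big(1-(1-1/q)^q\big)\,\mathbb E_up_u(\sigma(u))\ge\frac{\eta\sqrt{qr}}{2r}.$$

*Unsatisfiable formulas.* Fix any point of $\mathcal Z$. Call $u$ *influential* if $\operatorname{Inf}_l(f_u)>\tau$ for some $l$, and give $u$ such a label $l$. Let $\beta$ be the fraction of vertices of $U$ that are influential.

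For an influential $u$, convexity gives $\mathbb E_{v\sim u}\operatorname{Inf}_{\pi_{uv}(l)}(f_v)>\tau$. So at least a fraction $\tau/2$ of its neighbors have $\operatorname{Inf}_{\pi_{uv}(l)}(f_v)\ge\tau/2$. Each $f_v$ has at most $2D/\tau$ coordinates with influence at least $\tau/2$. Label $v$ by one of them at random, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $\beta\tau^2/(4D)$. This is at most $\delta$, so $\beta\le1/(qr)$.

Put $s_u=\mathbb E|f_u|$. Biregularity gives $\mathbb E_us_u\le1/r$. If $u$ is not influential, Lemma 3 applies to $f_u/(1+rs_u)\in\mathcal B_r$ and gives
$$\|P_{f_u}\|_{(q)}\le\frac{5(1+rs_u)}{qr}.$$
For the other vertices, $\|P_{f_u}\|_{(q)}\le\|P_{f_u}\|_{L_2}\le1$.

For every $\lambda\ge0$ we have $\max_k|P(y^k)|\le\lambda+\sum_k(|P(y^k)|-\lambda)^+$. By (6), therefore,
$$H\le q\,\mathbb E_u\|P_{f_u}\|_{(q)}\le\frac{10}r+q\beta\le\frac{11}r.$$

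Rounding each coefficient by at most $\epsilon/(Nm)$ changes $H$ by at most $\epsilon$. We thus obtain rational instances and thresholds $a,b>0$ with $a/b\ge\eta\sqrt{qr}/23$. Satisfiable formulas give $\mathrm{OPT}\ge a$, and unsatisfiable formulas give $\mathrm{OPT}\le b$. With (8), this proves the first assertion.

*Finding a decision.* We use the selector argument of Selman (1979). Given two formulas, construct their instances $H_1$ and $H_2$. By first taking disjoint copies of the two games, we may assume that the instances have the same $m$ and $\Gamma$. Consider
$$\underset{x\in[0,1]}{\text{minimize}}\ \max_{\zeta\in\mathcal Z}\ \{xH_1(\zeta)+(1-x)H_2(\zeta)\}.$$
This problem has the required form. Suppose that an algorithm solves it within a factor $\gamma<a/(2b)$.

If only the first formula is satisfiable, the optimum is at most $b$. Since $H_2\ge0$, the returned decision satisfies $xa\le\gamma b$, so $x<1/2$. Likewise, if only the second formula is satisfiable, then $x>1/2$. The algorithm thus selects a satisfiable formula from any pair that contains one.

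Apply this selection to the two restrictions of a formula on its first variable, keep the selected restriction, and repeat. The process ends in a satisfying assignment whenever one exists. Hence $\mathrm P=\mathrm{NP}$, a contradiction. □
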